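# Fitting a Determinantal Point Process to Arbitrary Data: Sample Complexity and Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) model diverse subsets of $N$ items, and their kernel is usually fitted by minimizing a regularized negative log-likelihood. Real data are seldom determinantal. One therefore needs to know, without assuming the model, when the criterion computed on the samples reflects the loss on new data.

In this paper, we determine how many samples this takes. For arbitrary distributions of subsets with at most $k$ elements, the criterion is uniformly within $\delta\le1$ of its expectation after about $Nk^3/\delta^2$ samples. This is optimal up to logarithms and an arbitrarily small power of $k$. When each sample is selected from its own set of at most $k$ available items, the same number is necessary and sufficient for estimating a kernel within $\delta$ of the best regularized one. A predictor that need not be a DPP requires only about $Nk/\delta^2$ samples. The lower bounds come from a memorization property: a polynomially conditioned kernel can store almost $Nk$ bits, each of which shifts the logarithm of a principal minor by almost $k$.

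## 1 Introduction

Summaries, recommendation lists and shopping baskets are small subsets of a large collection, and they tend to avoid redundant items. Determinantal point processes (DPPs) describe this tendency with a single positive semi-definite matrix (Kulesza & Taskar, 2012). When no parametric form is imposed, the matrix is commonly learned by maximum likelihood (Gillenwater et al., 2014; Mariet & Sra, 2015).

Anonymous (n.d.) studied this criterion for a finite set of samples. They showed that it may have no minimizer, introduced regularized versions, and gave a proximal algorithm converging to a critical point. Their work raises a statistical question: how many samples are needed before a good value of the regularized criterion means good predictions? The question matters most when the data do not follow a DPP. For instance, a data set in which empty baskets are never recorded lies outside the fitted model.

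Suppose that there are $N$ items and that the samples have at most $k$ elements. The kernel has about $N^2$ parameters, and a regularized log-determinant has range about $k$. Counting parameters thus gives a sufficient sample size of about $N^2k^2/\delta^2$ for accuracy $\delta$. We show that the correct order is $Nk^3/\delta^2$. The dependence on $N$ is linear, although no rank or sparsity is assumed.

The main difficulty is to prove that the cube of $k$ is necessary. For this we construct kernels in which nearly $Nk$ independent bits each have nearly the largest possible effect on the loss of some sample.

### 1.1 Related works

Existing statistical results mostly assume that the data follow a DPP. Brunel et al. (2017) analyze the expected likelihood and the asymptotic rates of its empirical maximizer, and Urschel et al. (2017) give a moment estimator. Baraud (2026) obtains a squared Hellinger risk of order $N^2\log n/n$ from $n$ samples, for every kernel. His bound tolerates misspecification, but adds a constant multiple of the approximation error. It therefore does not give convergence to the best achievable log-loss. That best approximation is studied at the population level by Anzai & Hino (2026). We know of no earlier matching bounds for the likelihood under arbitrary data.

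Our upper bound uses the fact that random projections preserve volumes (Magen & Zouzias, 2008), which Gillenwater et al. (2012) applied to DPPs. The advantage of mixing predictors over selecting one is classical in aggregation theory (Catoni, 2004). Here it amounts to a factor of nearly $k^2$ in sample size.

The memorization construction is inspired by amortized branching programs (Potechin, 2017), and particularly by the evaluation of polynomials at shifted and rescaled arguments in Cook & Mertz (2024). A program of size $s$ holds only $O(s\log s)$ bits, whereas we need almost $s^2$. We obtain them by using differential operators. Taking tensor powers of approximate identities goes back to Bini (1980), and encoding matrix products in determinants to Valiant (1979).

### 1.2 Organization of the paper

Section 2 sets up the problem and Section 3 states the main theorem. Section 4 presents the upper bounds and Section 5 the ingredients of the lower bounds. Section 6 concludes. All proofs are in the appendices.

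**Notation:**

- We write $\mathcal X=\{1,\dots,N\}$, with $N\ge2$ and $1\le k\le N$.
- For a kernel $L$, the principal submatrix indexed by $X$ is $L_X$, and $\det L_\emptyset=1$. The spectral norm is $\|\cdot\|$, and $\otimes$ is the Kronecker product.
- The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

## 2 Problem statement

### 2.1 L-ensembles on common and varying ground sets

A DPP with symmetric marginal kernel $0\preceq K\preceq I$ is a random subset $\mathbf X$ of $\mathcal X$ with $\mathbb P(A\subseteq\mathbf X)=\det K_A$. The L-ensemble with kernel $L\succeq0$ is the DPP with $K=L(L+I)^{-1}$. Conditionally on $\mathbf X\subseteq S$, its law is

$$p_L(X\mid S)=\frac{\det L_X}{\det(L_S+I)},\qquad X\subseteq S.$$

An observation is a pair $(S,X)$, where $S$ contains the available items and $X\subseteq S$ the selected ones. We consider two families of data distributions.

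- $\mathcal Q^{\rm com}$ consists of all distributions with $S=\mathcal X$ and $|X|\le k$. This *common ground set* is the setting of Anonymous (n.d.).
- $\mathcal Q^{\rm var}$ consists of all distributions with $|S|\le k$. Such *varying ground sets* arise when a summary is extracted from a document, or when a user selects from a displayed list (Kulesza & Taskar, 2012; Wilhelm et al., 2018).

Nothing else is assumed about the data.

### 2.2 Maximum likelihood (ML) criterion and predictive loss

Let $(S_i,X_i)_{i\le n}$ be independent observations with distribution $q$. With $\ell_L(S,X)=-\log p_L(X\mid S)\ge0$, the criterion and the predictive loss are

$$f_{\rm ML}(L)=\frac1n\sum_{i=1}^n\ell_L(S_i,X_i),\qquad f_q(L)=\mathbb E_q\,\ell_L(S,X).$$

For $0<\epsilon\le1/2$, the regularized kernels form the set

$$\mathcal L_\epsilon=\{L:\ \epsilon I\preceq L\preceq\epsilon^{-1}I\}.$$

The reliability of the criterion is measured by

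$$\mathcal U^{\rm com}=\sup_{q\in\mathcal Q^{\rm com}}\mathbb E\sup_{L\in\mathcal L_\epsilon}|f_{\rm ML}(L)-f_q(L)|,$$

and by the analogous quantity $\mathcal U^{\rm var}$. The minimax excess loss is

$$\mathcal E=\inf_{\hat L}\sup_{q\in\mathcal Q^{\rm var}}\Big(\mathbb Ef_q(\hat L)-\min_{L\in\mathcal L_\epsilon}f_q(L)\Big).$$

The infimum is over all estimators, possibly randomized, that return a positive semi-definite matrix. Their output need not belong to $\mathcal L_\epsilon$.

## 3 Sample complexity of the ML criterion

**Theorem 1** *Let*

$$\psi=k\,\min\Big\{1,\sqrt{Nk/n}\Big\},\qquad \Lambda=\log(Nn/\epsilon).$$

*(i) Each of $\mathcal U^{\rm com}$, $\mathcal U^{\rm var}$ and $\mathcal E$ is at most $C\Lambda^{3/2}\psi$. The bound on $\mathcal E$ is attained by minimizing $f_{\rm ML}$ over $\mathcal L_\epsilon$.*

*(ii) For every $\eta>0$ there is $C_\eta$ such that, if $k\ge C_\eta$ and $\epsilon\le(kn)^{-C_\eta}$, each of these quantities is at least $k^{-\eta}\psi/C_\eta$.*

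The two parts are proved in Appendices B and H. The condition in (ii) allows $\epsilon$ to be inverse polynomial, so that $\Lambda$ is logarithmic. Accuracy $\delta\le1$ then requires $Nk^3/\delta^2$ samples, up to logarithms and an arbitrarily small power of $k$.

For $k=N$ this is $N^4/\delta^2$, although the model has only about $N^2$ parameters. The theorem also covers small samples: until $n$ reaches $Nk$, the worst-case errors stay close to their trivial upper bound.

## 4 Regularized criterion: upper bounds

### 4.1 Approximating the log-determinants

For a function $F$ on subsets, put $p_F(X\mid S)=e^{F(X)}/\sum_{Y\subseteq S}e^{F(Y)}$. The upper bounds rest on the following result, proved in Appendix A.

**Proposition 1** *For each integer $r\ge2k+2$ there is a finite family $\mathcal F_r$ of functions, with $\log|\mathcal F_r|\le CNr\log(Nr/\epsilon)$, having the following property. Whenever $\epsilon I\preceq L\preceq2\epsilon^{-1}I$, there is a random $F\in\mathcal F_r$ such that, for all $X\subseteq S$ with $|S|\le k$,*

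$$\mathbb E\,(F(X)-\log\det L_X)^2\le34k/r,\tag{1}$$

$$\mathbb E\,[-\log p_F(X\mid S)]\le\ell_L(S,X)+6k/r.\tag{2}$$

### 4.2 Consequences for the log det penalization

For a common ground set, Anonymous (n.d.) proposed the problem

$$\min_{L\succeq\epsilon I}\ f_{\rm ML}(L)+\mu\log\det(L+I).\tag{3}$$

Maximum likelihood estimation of DPPs is NP-hard (Grigorescu et al., 2022), so it is useful to cover critical points as well as global minimizers (see Appendix C).

**Proposition 2** *Let $q\in\mathcal Q^{\rm com}$ and $\mu=\epsilon=1/(Nn)$. Every critical point of (3) belongs to $\mathcal L_\epsilon$. Any estimator $\hat L$ returning a critical point therefore satisfies*

$$\mathbb E|f_q(\hat L)-f_{\rm ML}(\hat L)|\le C\sqrt{Nk^3\log^3(Nn)/n}.$$

*If $\hat L$ is a global minimizer, the same bound holds for $\mathbb Ef_q(\hat L)-\inf_P\mathbb E_q[-\log P(X)]$, where $P$ ranges over all DPPs.*

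### 4.3 Prediction without a kernel

The lower bound on $\mathcal E$ is due to the requirement that the output be a kernel. The next statement is proved in Appendix D.

**Proposition 3** *There is an estimator $\hat p(X\mid S)$, not necessarily an L-ensemble, such that for every $q\in\mathcal Q^{\rm var}$ its expected log-loss is at most*

$$\min_{L\in\mathcal L_\epsilon}f_q(L)+C\Big(\sqrt{Nk\Lambda/n}+Nk\Lambda/n\Big).$$

## 5 Memorization: lower bounds

### 5.1 Reading a number with high multiplicity

We wish to store many numbers in one matrix, so that each can be read as a multiple of a large identity matrix. Using separate $d\times d$ blocks, a $3d\times2d$ matrix holds six numbers. If an arbitrarily small error is allowed, it holds $d^2$ of them (see Appendix E).

**Proposition 4** *For each integer $d\ge1$ there are $t_0\in(0,1)$ and $c>0$ with the following property. For every $t\in(0,t_0]$ there exist matrices $P_\alpha\in\mathbb R^{d\times3d}$, $E_\alpha\in\mathbb R^{3d\times2d}$ and $Q_\alpha\in\mathbb R^{2d\times d}$, indexed by $\alpha\in\{1,\dots,d\}^2$ and of norm at most $t^{-c}$, such that*

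$$P_\alpha E_\alpha Q_\alpha=I_d,\qquad\|P_\alpha E_\beta Q_\alpha\|\le t\quad(\beta\ne\alpha).$$

### 5.2 Storing bits in principal minors

The next theorem, proved in Appendix F, transfers this property to kernels. Conditioning on a set $A_w$ reveals $D$ copies of a small kernel, and the $w$-th stored bit decides which one.

**Theorem 2** *Fix $\eta\in(0,1)$ and positive semi-definite matrices $G^0,G^1\in\mathbb R^{3\times3}$. There is a constant $C$, depending only on these, such that for $C\le k\le N$ there exist*

- *integers $D\ge k^{1-\eta}/C$ and $M\ge\max\{2,Nk^{1-\eta}/C\}$;*
- *for each $w\le M$, disjoint sets $A_w,B_{w,1},B_{w,2},B_{w,3}\subseteq\mathcal X$ of total size at most $k$, with $|B_{w,j}|=D$;*

*with the following property. Write $Y_w(J)=A_w\cup\bigcup_{j\in J}B_{w,j}$. For $0<\zeta\le1$ and $\epsilon\le(\zeta/k)^C$, there are $\kappa\in\mathbb R$ and kernels $L^y\in\mathcal L_\epsilon$, $y\in\{0,1\}^M$, such that*

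$$\Big|\log\det(L^y+sI)_{Y_w(J)}-\kappa-D\log\det(G^{y_w}+sI)_J\Big|\le\zeta\tag{4}$$

*for all $y$, all $w$, all $s\in\{0,1\}$ and all $J\subseteq\{1,2,3\}$ with $(G^{y_w}+sI)_J\succeq I$.*

From now on we take

$$G^0=\begin{bmatrix}1&0&0\\0&3&\sqrt6\\0&\sqrt6&2\end{bmatrix},\qquad G^1=\begin{bmatrix}2&\sqrt6&0\\\sqrt6&3&0\\0&0&1\end{bmatrix}.$$

With $J=\{1\}$, $s=0$ and $\zeta=1/10$, inequality (4) reads

$$\big|\log\det L^y_{Y_w(\{1\})}-\kappa-y_wD\log2\big|\le1/10.\tag{5}$$

Thus $y$ can be recovered from approximations of these log-determinants with error $D/5$. Any representation of kernels, whether sparse, low-rank or otherwise, that guarantees this accuracy on all sets of size at most $k$ needs at least $Nk^{1-\eta}/C$ bits.

### 5.3 Four observations with two optimal fits

To obtain a lower bound for every estimator, we need data on which no compromise between $G^0$ and $G^1$ does better than both. Consider four pairs $(J,J')$ of available and selected indices.

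| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $J$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,3\}$ | $\{2\}$ |
| $J'$ | $\{2\}$ | $\{2\}$ | $\{1,3\}$ | $\emptyset$ |
| probability under $G^0$ | $3/8$ | $1/2$ | $1/3$ | $1/4$ |
| probability under $G^1$ | $1/2$ | $3/8$ | $1/3$ | $1/4$ |

Both rows of probabilities have product $1/64$. Let $z_{w,i}=(Y_w(J),Y_w(J'))$ be the corresponding observations. Appendix G shows that this value cannot be improved, even by coupling the $D$ copies.

**Proposition 5** *For every $L\succeq0$ and every $w$, we have $\sum_{i=1}^4\ell_L(z_{w,i})\ge D\log64$.*

## 6 Conclusion

On arbitrary data, the regularized DPP likelihood becomes uniformly reliable at about $Nk^3/\delta^2$ samples. For varying ground sets this is also the minimax sample size, so constrained maximum likelihood is nearly optimal among all kernel estimators.

For a common ground set, our lower bound concerns the criterion. The kernels in (5) need not fit the data well. We have not determined whether an estimator can have a smaller dependence on $k$ in that setting.

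## References

Anonymous. Kernel matrix estimation of a determinantal point process from a finite set of samples: Properties and algorithms. Manuscript under review, n.d.

S. Anzai and H. Hino. Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849, 2026.

Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In *STOC*, 2024.

M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proc. Amer. Math. Soc.*, 30, 1971.

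J. Gillenwater, A. Kulesza, and B. Taskar. Discovering diverse and salient threads in document collections. In *EMNLP*, 2012.

J. Gillenwater, A. Kulesza, E. Fox, and B. Taskar. Expectation-maximization for learning determinantal point processes. In *NIPS*, 2014.

E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *COLT*, 2022.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5, 2012.

A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. In *APPROX-RANDOM*, 2008.

Z. Mariet and S. Sra. Fixed-point algorithms for learning determinantal point processes. In *ICML*, 2015.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Potechin. A note on amortized branching program complexity. In *CCC*, 2017.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

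J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. In *ICML*, 2017.

L. Valiant. Completeness classes in algebra. In *STOC*, 1979.

M. Wilhelm, A. Ramanathan, A. Bonomo, S. Jain, E. Chi, and J. Gillenwater. Practical diversified recommendations on YouTube with determinantal point processes. In *CIKM*, 2018.

## A Proof of Proposition 1

Let $W\in\mathbb R^{r\times N}$ have independent rows with law $\mathcal N(0,L)$. Put $c_j=\sum_{i=0}^{j-1}\log(r-i)$ and, for $|Y|\le k$,

$$\xi_Y=\log\det(W^\top W)_Y-c_{|Y|}-\log\det L_Y.$$

We use two properties of Wishart matrices (Muirhead, 1982). The variable $e^{\xi_Y}$ is distributed as a product of independent variables $\chi^2_{r-i}/(r-i)$, $0\le i<|Y|$. Also, $\mathbb E[((W^\top W)_Y)^{-1}]=(L_Y)^{-1}/(r-|Y|-1)$.

For $p\ge2$, the variable $\log(\chi_p^2/p)$ has mean in $[-2/p,0]$ and variance at most $4/p$. Since $r-i\ge r/2$,

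$$\mathbb Ee^{\xi_Y}=1,\qquad\mathbb E\xi_Y\ge-4k/r,\qquad\mathbb E\xi_Y^2\le16k/r.\tag{6}$$

To discretize, set $\theta=\epsilon/(2kr)^2$ and $h=\sqrt\theta/(2kr\sqrt{rN})$. Obtain $W'$ by rounding each entry of $W$ to the nearest point of the grid $\{jh:|j|\le\lceil1/(\epsilon h^2)\rceil\}$. An entry $x$ moves by at most $\max\{h/2,\epsilon hx^2/4\}$. Since $\mathbb Ex^4\le12/\epsilon^2$, we get $\mathbb E\|W-W'\|_{\rm F}^2\le rNh^2$. Define

$$F(Y)=\log\det(W'^\top W'+\theta I)_Y-c_{|Y|},$$

and let $\mathcal F_r$ consist of these functions for all grid matrices $W'$. It has the required cardinality.

The function $x\mapsto\log(x^2+\theta)$ is $\theta^{-1/2}$-Lipschitz, and $\log(1+x)\le\sqrt x$. Applying these facts to singular values gives, simultaneously for all $Y\subseteq S$,

$$|F(Y)-\log\det L_Y-\xi_Y|\le e_S:=\frac{k\|W-W'\|_{\rm F}}{\sqrt\theta}+\sqrt{k\theta\operatorname{tr}((W^\top W)_S)^{-1}}.$$

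Here we used that the trace of the inverse does not increase on passing to a principal submatrix. By the choice of $\theta$ and $h$, each term has $L^2$ norm at most $1/(2r)$. Hence $\mathbb Ee_S^2\le r^{-2}$, and (1) follows from (6). Finally,

$$-\log p_F(X\mid S)\le-\log\det L_X-\xi_X+\log\sum_{Y\subseteq S}e^{\xi_Y}\det L_Y+2e_S.$$

Jensen's inequality, (6) and $\sum_{Y\subseteq S}\det L_Y=\det(L_S+I)$ give (2). ∎

## B Proof of Theorem 1(i)

Symmetrization and Dudley's entropy bound give the following (see Srebro et al., 2010). Suppose a class $\mathcal H$ is bounded in absolute value by $b$, and its empirical $L^2$ covering number at radius $u$ is always at most $\mathcal N(u)$. Then, for $0<u_0\le b$,

$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_ih(Y_i)-\mathbb Eh(Y)\Big|\le Cu_0+\frac C{\sqrt n}\int_{u_0}^b\sqrt{\log(2\mathcal N(u))}\,du.$$

Take the functions $Y\mapsto\log\det L_Y$ on sets of size at most $k$, with $\epsilon I\preceq L\preceq2\epsilon^{-1}I$. We may use $b=k\Lambda$ and $u_0=n^{-1/2}$. Averaging (1) over the sample shows that $\mathcal F_r$ is a cover at radius $u$ when $r=2k+2+\lceil34k/u^2\rceil$. Consequently,

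$$\log(2\mathcal N(u))\le CNk\Lambda(1+u^{-2})\qquad(u\ge u_0).$$

The expected supremum is thus at most $Ck\Lambda\sqrt{Nk\Lambda/n}$. It is also at most $2k\Lambda$, and hence at most $C\Lambda^{3/2}\psi$.

For a common ground set, the normalizing term cancels in $f_{\rm ML}-f_q$. This bounds $\mathcal U^{\rm com}$. For varying ground sets, apply the estimate to $L$ on the sets $X_i$ and to $L+I$ on the sets $S_i$. A minimizer of $f_{\rm ML}$ over $\mathcal L_\epsilon$ has expected excess loss at most $2\mathcal U^{\rm var}$, so

$$\mathcal E\le2\,\mathcal U^{\rm var}.\tag{7}$$

This proves (i). ∎

## C Proof of Proposition 2

At a critical point, the gradient $Z$ of the objective in (3) satisfies $Z\succeq0$ and $Z(L-\epsilon I)=0$. Let $u$ be a unit eigenvector of $L$ with eigenvalue $\lambda>\epsilon$. Then $Zu=0$, and so

$$\frac{1+\mu}{1+\lambda}=\frac1n\sum_iu_{X_i}^\top(L_{X_i})^{-1}u_{X_i}\le u^\top L^{-1}u=\frac1\lambda.$$

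The inequality holds because $u_X^\top(L_X)^{-1}u_X$ is the maximum of $2u^\top v-v^\top Lv$ over vectors $v$ supported on $X$. Thus $\lambda\le1/\mu$, so $L\in\mathcal L_\epsilon$ and Theorem 1(i) applies.

Now let $P$ be a DPP with marginal kernel $K$. Flip the membership of each item independently with probability $a=\epsilon/(1+\epsilon)$. Expanding the inclusion probabilities shows that the result is the DPP with marginal kernel $aI+(1-2a)K$. This is an L-ensemble with kernel $L'\in\mathcal L_\epsilon$. No item is flipped with probability $(1+\epsilon)^{-N}$, whence

$$f_q(L')\le\mathbb E_q[-\log P(X)]+N\epsilon.$$

A global minimizer of (3) satisfies $f_{\rm ML}(\hat L)\le f_{\rm ML}(L')+\mu N\log(1+1/\epsilon)$. Taking expectations gives

$$\mathbb Ef_q(\hat L)\le\mathbb E_q[-\log P(X)]+\mathcal U^{\rm com}+\frac{1+\log(1+Nn)}n,$$

which implies the claim. ∎

## D Proof of Proposition 3

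We use the progressive mixture rule (Catoni, 2004). Put the uniform prior on $\mathcal F_r$. Let $\hat p_j$ be the posterior mean of $p_F$ after $j$ observations, and let $\hat p$ be the average of $\hat p_0,\dots,\hat p_n$. With one further independent observation, every $F\in\mathcal F_r$ satisfies

$$\prod_{j=0}^n\hat p_j(X_{j+1}\mid S_{j+1})\ge\frac1{|\mathcal F_r|}\prod_{j=1}^{n+1}p_F(X_j\mid S_j).$$

Take logarithms and expectations, and use convexity of $-\log$. By (2), the excess loss of $\hat p$ is at most $6k/r+\log|\mathcal F_r|/(n+1)$. The choice $r=2k+2+\lceil\sqrt{nk/(N\Lambda)}\rceil$ gives the result. ∎

## E Proof of Proposition 4

Identify $\mathbb R^j$ with the polynomials of degree less than $j$, using the monomial basis. Let $e_1,\dots,e_d$ be the Lagrange polynomials for the nodes $1,\dots,d$, and put $h=t^2$. For $\alpha=(a,b)$, define three linear maps.

- $E_\alpha$ is the differential operator $e_a(x)\,e_b(h^2\partial_x)$, restricted to degrees less than $2d$.
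- $Q_\alpha u$ is the Taylor polynomial of degree less than $2d$, at $x=a$, of
$$\varphi(x)=\exp\big(b(x-a)/h^2\big)\,u\big((x-a)/h\big).$$
- $\tilde P_\alpha v$ is the Taylor polynomial of degree less than $d$, at $z=0$, of $\exp(-bz/h)\,v(a+hz)$.

These maps have the stated dimensions, and their entries are Laurent polynomials in $h$.

Let $\beta=(a',b')$. The difference $Q_\alpha u-\varphi$ vanishes to order at least $2d$ at $a$, and $E_\beta$ has order less than $d$. We may therefore replace $Q_\alpha u$ by $\varphi$ when computing $\tilde P_\alpha E_\beta Q_\alpha u$.

Under the substitution $x=a+hz$, the operator $h^2\partial_x$ becomes $h\partial_z$. Moreover,

$$h\partial_z\big(\exp(bz/h)u\big)=\exp(bz/h)\,(b+h\partial_z)u.$$

Hence $\tilde P_\alpha E_\beta Q_\alpha u$ is the truncation, to degrees less than $d$, of

$$e_{a'}(a+hz)\,e_{b'}(b+h\partial_z)\,u(z).$$

This is polynomial in $h$. At $h=0$ it equals $u$ if $\beta=\alpha$, and zero otherwise. Thus

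$$\tilde P_\alpha E_\beta Q_\alpha=\mathbb 1(\alpha=\beta)\,I_d+O(t^2),$$

with a constant depending only on $d$. For small $t$, the matrices $P_\alpha=(\tilde P_\alpha E_\alpha Q_\alpha)^{-1}\tilde P_\alpha$ have all the required properties. ∎

## F Proof of Theorem 2

**Choice of parameters.** Fix $d\ge4$ so large that $d\ge(6d)^{1-\eta}$ and $d^2/4\ge(6d)^{2-\eta}$. Let $m\ge1$ be the largest integer with $12d^2(6d)^m\le k$, and put $D=d^m$.We construct kernels on $k$ items with $M\ge(d^2/4)^m$. Since $(6d)^m>k/(72d^3)$, this gives $D\ge k^{1-\eta}/C$ and $M\ge k^{2-\eta}/C$. For general $N$, take the direct sum of $\lfloor N/k\rfloor$ such kernels, each with its own bits, and an identity block.

Put $Z_j=(G^j)^{1/2}$ and $\tau=\zeta/(C_0k)$, where $C_0$ is a large constant. The constants in $O(\cdot)$ below depend only on $G^0,G^1$. Matrix errors are in spectral norm.

**Tensor powers.** Let $\rho=1/(2\log_2d)$. Choose a maximal set $\mathcal W$ of words of length $m$ over $\{1,\dots,d\}^2$ whose pairwise Hamming distances exceed $\rho m$. A ball of radius $\rho m$ contains at most $2^md^{2\rho m}=4^m$ words. Hence $M:=|\mathcal W|\ge(d^2/4)^m$.

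Apply Proposition 4 with $t=t_0(\tau^{1/m}/d^2)^{1/\rho}$. For $w\in\mathcal W$, let $P_w=P_{w_1}\otimes\dots\otimes P_{w_m}$, and define $E_w,Q_w$ likewise. For $y\in\{0,1\}^{\mathcal W}$, put $E^y=\sum_wy_wE_w$. Norms multiply under tensor products, so

$$\|P_wE^yQ_w-y_wI_D\|\le d^{2m}t^{\rho m}\le\tau.\tag{8}$$

Both $P_w$ and $Q_w$ are products of $m$ matrices, each acting on one tensor factor. With $g=2m+1$, we can therefore write

$$(Z_1-Z_0)\otimes(P_wE^yQ_w)=T_g\cdots T_1.\tag{9}$$

To do so, tensor the leftmost factor with $Z_1-Z_0$ and all the others with $I_3$. The middle factor $T_{m+1}$ depends on $y$ but not on $w$. Every other factor depends on one letter of $w$ but not on $y$. The matrix $T_j$ has size $n_j\times n_{j-1}$, where $n_0=n_g=3D$ and $n_j\le3(3d)^m$.

All products of consecutive factors have norm at most

$$\Gamma:=(1+\|Z_1-Z_0\|)(d^2t^{-3c})^m\le(k/\zeta)^C.$$

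The last inequality uses $m\le\log k$. Set $R=g\Gamma/\tau$.

**The kernel.** Let $\iota_j$ be the inclusion of $\mathbb R^{n_j}$ in $\mathbb R^{n_0}\oplus\dots\oplus\mathbb R^{n_g}$. Let $\Omega$ multiply the last summand by $1$ and all the others by $R$. We assign a vector in this space to each item.

- For every $j\ne m+1$ and every value of the letter on which $T_j$ depends, create a group of $n_{j-1}$ items. For $j=m+1$, create a single such group. The vectors of a group are the columns of $R\,\Omega(\iota_{j-1}-\iota_jT_j)$.
- Create $3D$ further items, whose vectors are the columns of $V_B=\Omega(\iota_0+\iota_g(Z_0\otimes I_D))$. Split them consecutively into three sets of size $D$. These are $B_{w,1},B_{w,2},B_{w,3}$ for every $w$.

The number of items is at most $3(3d)^m(2md^2+2)\le12d^2(6d)^m\le k$. Give any remaining items the zero vector. Let $A_w$ be the union of the $g$ groups used in (9). These sets do not depend on $y$ or $\zeta$, and $|A_w|$ does not depend on $w$.

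Let $V$ be the matrix of all the vectors, and define $L^y=V^\top V+\epsilon I$. We have $\|V\|^2=O(kR^4\Gamma^2)$. If the constant in the theorem is large enough, then $L^y\in\mathcal L_\epsilon$ and $\epsilon\le\tau$.

**The minor on $A_w$.** Fix $w$, and put

$$\Phi=[\,T_g\cdots T_1,\ \ T_g\cdots T_2,\ \ \dots,\ \ T_g\,].$$

Let $H$ be block lower bidiagonal, with identity blocks on the diagonal and $-T_1,\dots,-T_{g-1}$ below it. The columns of $V$ indexed by $A_w$ form the matrix

$$V_A=R^2\begin{bmatrix}I\\-\Phi/R\end{bmatrix}H.$$

The nonzero blocks of $H^{-1}$ are identities or products of consecutive factors. Thus $\|H^{-1}\|\le g\Gamma$, while $\|\Phi/R\|\le\tau$ and $\det H=1$. In particular, the least singular value of $V_A$ is at least $R/\tau$. For $\lambda=s+\epsilon\le2$, it follows that

$$\log\det(V_A^\top V_A+\lambda I)=\kappa+O(k\tau^2),\qquad\kappa=4|A_w|\log R.\tag{10}$$

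**The Schur complement.** The Schur complement of the block $A_w$ in $L^y+sI$, restricted to the $3D$ further items, is

$$\Sigma=\lambda I+V_B^\top\big[I-V_A(V_A^\top V_A+\lambda I)^{-1}V_A^\top\big]V_B.$$

The orthogonal complement of the range of $V_A$ is the row space of $\Psi=[\,\Phi/R,\ I\,]$. The bracket differs from the projector $\Psi^\top(\Psi\Psi^\top)^{-1}\Psi$ by at most $2\tau^2/R^2$. Also, $\|V_B\|=O(R)$ and $\Psi\Psi^\top=I+O(\tau^2)$. By (8) and (9),

$$\Psi V_B=T_g\cdots T_1+Z_0\otimes I_D=Z_{y_w}\otimes I_D+O(\tau).$$

Therefore

$$\Sigma=(G^{y_w}+sI)\otimes I_D+O(\tau).$$

If $(G^{y_w}+sI)_J\succeq I$, the submatrix of $\Sigma$ on the blocks in $J$ has log-determinant $D\log\det(G^{y_w}+sI)_J+O(D\tau)$. Adding (10) gives (4) with error $O(k\tau)$, which is at most $\zeta$ for large $C_0$. ∎

## G Proof of Proposition 5

If $L_{A_w}$ is singular, all four losses are infinite. Otherwise, let $\Sigma\succeq0$ be its Schur complement on $B_{w,1}\cup B_{w,2}\cup B_{w,3}$. Index its submatrices by blocks, and put $d_J=\det(I+\Sigma_J)$. Keeping only the subsets containing $A_w$ in the normalizing sum gives

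$$p_L(Y_w(J')\mid Y_w(J))\le\det\Sigma_{J'}/d_J.$$

The Hadamard–Fischer inequality states that $d_{12}d_{23}\ge d_{123}d_2$. The product of the four probabilities is consequently at most

$$\frac{(\det\Sigma_2)^2\det\Sigma_{13}}{d_{12}\,d_{23}\,d_{13}\,d_2}\le\frac{(\det\Sigma_2)^2\det\Sigma_{13}}{d_{123}\,d_{13}\,d_2^2}.\tag{11}$$

Fiedler (1971) proved that $\det(A+B)\ge\prod_j(a_j+b_j)$ for positive semi-definite matrices whose eigenvalues $a_j,b_j$ are both in decreasing order.

Write $\Sigma=U^\top U$, and split the columns of $U$ into $U_{13}$ and $U_2$. Let $u_1\ge\dots\ge u_{2D}$ be the eigenvalues of $\Sigma_{13}$, and $v_1\ge\dots\ge v_D$ those of $\Sigma_2$. Applying Fiedler's inequality to $I+U_{13}U_{13}^\top$ and $U_2U_2^\top$ gives

$$d_{123}\ge\prod_{j\le D}(1+u_j+v_j)\prod_{j>D}(1+u_j).$$

Hence (11) is at most

$$\prod_{j\le D}\frac{u_jv_j^2}{(1+u_j+v_j)(1+u_j)(1+v_j)^2}\ \prod_{j>D}\frac{u_j}{(1+u_j)^2}.$$

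Each factor of the second product is at most $1/4$. For the first product, the weighted arithmetic–geometric mean inequality gives

$$1+u+v\ge6(u/2)^{1/3}(v/3)^{1/2},\qquad1+u\ge3(u/2)^{2/3},\qquad1+v\ge4(v/3)^{3/4}.$$

Thus $(1+u+v)(1+u)(1+v)^2\ge16uv^2$, and (11) is at most $64^{-D}$. ∎

## H Proof of Theorem 1(ii)

We may assume $\eta<1$. Apply Theorem 2 with $\eta/2$ in place of $\eta$, and with the matrices of Section 5.2. Put $a=\min\{1,\sqrt{M/n}\}$, so that $Da\ge k^{-\eta}\psi/C_\eta$. By (7), it suffices to bound $\mathcal U^{\rm com}$ and $\mathcal E$ below by constant multiples of $Da$.

**Common ground set.** Draw $w$ uniformly and observe $(\mathcal X,Y_w(\{1\}))$. Let $\hat p_w$ be the empirical frequency of $w$, and choose $y_w=\mathbb 1(\hat p_w>1/M)$. By (5),

$$f_q(L^y)-f_{\rm ML}(L^y)\ge\Big(\frac{D\log2}2-\frac1{10}\Big)\sum_w|\hat p_w-1/M|.$$

A centered binomial variable with variance $v$ has fourth moment at most $v+3v^2$. By Hölder's inequality, its mean absolute value is at least $v/\sqrt{1+3v}\ge\min\{v,\sqrt v\}/2$. Here $v\ge n/(2M)$, so the expected sum is at least $a/4$. This gives $\mathcal U^{\rm com}\ge Da/20$.

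**Varying ground sets.** We use Assouad's method. Set $\gamma=a/30$ and $\zeta=\gamma/120$. Since $\zeta\ge1/(3600\sqrt n)$, the assumption on $\epsilon$ allows this choice in Theorem 2.

For $y\in\{0,1\}^M$, put $\sigma_w=2y_w-1$. Under $q_y$, draw $w$ uniformly, and then observe $z_{w,1},\dots,z_{w,4}$ with respective probabilities

$$\frac{1+\gamma\sigma_w}4,\qquad\frac{1-\gamma\sigma_w}4,\qquad\frac14,\qquad\frac14.$$

This distribution belongs to $\mathcal Q^{\rm var}$. Inequality (4) applies to the numerator and denominator of each observation's probability, and $\kappa$ cancels. The table in Section 5.3 yields

$$f_{q_y}(L^y)\le\frac D4\Big(\log64-\gamma\log\frac43\Big)+2\zeta.\tag{12}$$

Now draw $y$ uniformly, and let $m_w$ be the conditional mean of $\sigma_w$ given the data. Changing one bit of $y$ changes $q_y$ by a Kullback–Leibler divergence of at most

$$\frac\gamma{2M}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}M.$$

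The quantity $\mathbb E|m_w|$ is the total variation distance between the laws of the data given $\sigma_w=1$ and given $\sigma_w=-1$. By convexity and Pinsker's inequality,

$$\mathbb E|m_w|\le\gamma\sqrt{n/M}\le1/30.$$

Let $\hat L$ be any estimator. Conditionally on the data and on its own randomness, each $z_{w,i}$ has expected weight at least $(1-\gamma|m_w|)/(4M)$ in $f_{q_y}(\hat L)$. Losses are nonnegative, so Proposition 5 gives

$$\mathbb Ef_{q_y}(\hat L)\ge\frac D4\Big(1-\frac\gamma{30}\Big)\log64.$$

Subtracting (12), the excess loss averaged over $y$ is at least

$$\frac{D\gamma}4\Big(\log\frac43-\frac{\log64}{30}\Big)-2\zeta\ \ge\ \frac{D\gamma}{30}-\frac\gamma{60}\ \ge\ \frac{Da}{1800}.$$

Some $q_y$ attains this lower bound, which completes the proof. ∎
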